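\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lc}{lc}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Second order Stein operators for normal variance-mean mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized hyperbolic (GH) distribution is the law of $\beta V+\sqrt{V}Z$, where $Z$ is standard normal and $V$ is an independent generalized inverse Gaussian random variable. It has a second order Stein operator with polynomial coefficients. We ask which other positive mixing variables $V$ share this property. We prove that a polynomial Stein operator of order at most two exists for two values of $|\beta|$ if and only if $V$ takes at most two values or has density $Q(v)v^{\lambda-1}\e^{-(av+b/v)/2}$, with $Q$ a polynomial. If $V$ takes more than two values and has finite moments of all integer orders, the further requirement of cubic coefficients leaves exactly the GH distributions. The proof rests on a formula that gives the least order of a polynomial Stein operator for any positive $V$ and all but finitely many $\beta$. We also find the least order for a sum of $n$ independent and identically distributed GH random variables, which depends on the arithmetic of the index $\lambda$.
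\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} 60E05; 62E10; 34M03

\section{Introduction}

Stein's method \cite{stein} grew out of the identity $\E[f'(Z)-Zf(Z)]=0$ for $Z\sim N(0,1)$. To carry the method over to another random variable $X$, one looks for a non-zero differential operator $\mathcal{A}$ such that
\begin{equation}\label{stein}
\E[\mathcal{A}f(X)]=0\quad\text{for all } f\in C_c^\infty(\mathbb{R}).
\end{equation}
In this paper, a \emph{Stein operator} is always such an operator with real polynomial coefficients. We do not require that (\ref{stein}) characterises the law of $X$. The order of $\mathcal{A}$ matters in practice, because it is the order of the Stein equation that one then has to solve. The Pearson distributions \cite{schoutens} and the generalized inverse Gaussian (GIG) distribution \cite{kl} have first order operators, and the variance-gamma distribution has a second order operator \cite{gvg}. Equations of higher order are much harder to work with; see \cite{gls,gms}.

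Gaunt \cite{ggh} showed that order two suffices for the whole of the generalized hyperbolic (GH) family of Barndorff-Nielsen \cite{bn}. With $D=\mathrm{d}/\mathrm{d}x$, the polynomial form of his $GH(\lambda,\alpha,\beta,\delta,0)$ Stein operator can be written as
\begin{equation}\label{ghop}
\mathcal{A}f=(D+\beta)^2\big[x(x^2+\delta^2)f\big]+(D+\beta)\big[(2(\lambda-1)x^2+\delta^2)f\big]-\alpha^2x^3f.
\end{equation}
The GH distributions are the best known of the normal variance-mean mixtures \cite{bks}
\begin{equation}\label{mix}
X_\beta=\beta V+\sqrt{V}Z,
\end{equation}
where $V>0$ is independent of $Z$. They arise when $V$ is GIG distributed, but many other mixing laws are in use. It is therefore natural to ask for a converse to the result of \cite{ggh}. \emph{For which mixing laws does (\ref{mix}) have a second order Stein operator?}

We find that there is very little room beyond the GH family. Let $|\beta_1|\neq|\beta_2|$. Theorem \ref{char} states that $X_{\beta_1}$ and $X_{\beta_2}$ both have Stein operators of order at most two if and only if $V$ takes at most two values or has a density
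\begin{equation}\label{pgig}
q(v)=Q(v)v^{\lambda-1}\e^{-(av+b/v)/2},\quad v>0,
\end{equation}
where $Q$ is a polynomial, $\lambda\in\mathbb{R}$ and $a,b\geq0$. When $a,b>0$, the density of $X_\beta$ is then a finite linear combination of GH densities with indices $\lambda,\lambda+1,\ldots$. If $V$ takes more than two values and has finite moments of all integer orders, then both operators can be chosen with cubic coefficients, like (\ref{ghop}), precisely in the GH case. The hypothesis may be read as a condition on the two marginals of one bivariate normal variance-mean mixture. A single value of $\beta$ is not enough.

These results come from a study of the least order $\kappa(\beta)$ of a Stein operator for $X_\beta$, with $\kappa(\beta)=\infty$ if there is none. In Theorem \ref{order}, we show that $\kappa(\beta)$ is constant outside a finite set, and we express the constant and the set in terms of the Stein operators of $V$. On the finite set we give upper and lower bounds only. We also obtain the sharp inequality
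\begin{equation}\label{two}
\kappa(\beta)\leq\kappa(\beta_1)+\kappa(\beta_2)-1,\quad \beta\in\mathbb{R},\ |\beta_1|\neq|\beta_2|.
\end{equation}
Finally, the GH class is not closed under convolution (see \cite{pw}), and Theorem \ref{sums} measures what this costs. The least order for a sum of $n\geq2$ independent copies of a GH random variable is $2n$, except possibly when $\lambda$ is a positive half-integer or a negative non-integer rational number, and we find it in those cases too.

The question of minimality was raised for product distributions by Gaunt, Mijoule and Swan \cite{gms}. The lower bounds in \cite{gms} and \cite{gls} come from moment determinants and apply to coefficients of a fixed degree, whereas ours apply to all degrees. The description of Stein operators as an ideal of the Weyl algebra is due to Azmoodeh, Gasbarra and Gaunt \cite{agg}, and their link with differential equations for characteristic functions is developed in \cite{aaps,agg}. Our count of the order is guided by the principle that the rank of the Fourier--Laplace transform of a differential system is a sum of local contributions \cite{be,malgrange}. Lemmas \ref{division} and \ref{count} are elementary forms of this principle, and we claim no novelty for them. The characterisation also requires us to follow the dependence on $\beta$ and to use the positivity of the mixing law.

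In Section 2, we reduce the problem to one about a Laplace transform. Section 3.1 contains the formula for the least order and the characterisation, Section 3.2 treats particular mixing laws, and Section 3.3 deals with sums. Standard facts about differential operators are collected in the Appendix.

\section{The class of normal variance-mean mixtures}

Throughout, $V$ is a strictly positive random variable and $X_\beta$ is given by (\ref{mix}). We omit the location parameter, as a translation changes neither the order of an operator nor the degrees of its coefficients. The $GIG(\lambda,a,b)$ distribution has density (\ref{pgig}) with $Q$ constant and $a,b>0$. For this mixing law, $X_\beta\sim GH(\lambda,\alpha,\beta,\delta,0)$ with $\alpha^2=a+\beta^2$ and $\delta^2=b$.

We shall attach several quantities to a non-zero operator
\[
P=\sum_{j=0}^nc_j(x)D^j=\sum_{i,j}c_{ij}x^iD^j,\quad c_n\neq0,
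\]
whose coefficients are polynomials in $x$ and $x^{-1}$. Its order is $\ord P=n$ and its leading coefficient is $\lc P=c_n$. Writing $\deg c$ and $\val c$ for the highest and lowest exponents in $c$, we set
\begin{align*}
\deg P&=\max\{i:c_{ij}\neq0\}, & \omega(P)&=\max\{2j-i:c_{ij}\neq0\},\\
d_\infty(P)&=\deg P-\deg c_n, & d_0(P)&=\omega(P)-2n+\val c_n,\\
\chi_P(z)&=\sum_{i=\deg P}c_{ij}z^j, & \sigma_P(z)&=\sum_{2j-i=\omega(P)}c_{ij}z^j.
\end{align*}
The integers $d_0(P)$ and $d_\infty(P)$ are non-negative. The transpose of $P$ is $P^*=\sum c_{ij}(-D)^jx^i$. Operators act on measures in the sense of Schwartz distributions, so (\ref{stein}) says that $\mathcal{A}^*$ annihilates the law of $X$.

We always write $t=\beta^2/2$. Define a measure on $\mathbb{R}$, concentrated on $(0,\infty)$, and its Laplace transform by
\begin{equation}\label{mt}
m_t(\mathrm{d}w)=w^{1/2}\e^{-t/w}\,\mathbb{P}(V^{-1}\in\mathrm{d}w),\qquad F_t(s)=\int\e^{-sw}\,m_t(\mathrm{d}w),\quad s>0.
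\end{equation}
Conditioning on $V$ shows that $X_\beta$ has density
\begin{equation}\label{dens}
p_\beta(x)=(2\pi)^{-1/2}\e^{\beta x}F_t(x^2/2),\quad x\neq0.
\end{equation}
Let $I_t$ be the set of operators with real polynomial coefficients that annihilate $m_t$ on $\mathbb{R}$. It is a left ideal in the ring of all such operators, the Weyl algebra.

\begin{lemma}\label{laplace}
For an integer $k\geq0$, the following are equivalent.

(a) $X_\beta$ has a Stein operator of order at most $k$.

(b) $\sum_{i=0}^kA_i(s)F_t^{(i)}(s)=0$ for some real polynomials $A_i$, not all zero.

(c) $I_t$ contains a non-zero operator of degree at most $k$.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be as in (a). By (\ref{dens}), the operator $\e^{-\beta x}\mathcal{A}^*\e^{\beta x}$ annihilates the even function $F_t(x^2/2)$ on $\mathbb{R}\setminus\{0\}$. Split this operator into two parts, according to the parity of $i+j$ in its terms $x^iD^j$. One part produces an even function and the other an odd function, so each annihilates $F_t(x^2/2)$. With $s=x^2/2$, we have
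\begin{equation}\label{parity}
x^2=2s,\qquad D_x=xD_s,\qquad D_x^2=2sD_s^2+D_s.
\end{equation}
Hence the even part, and $x^{-1}$ times the odd part, are operators in $s$ with polynomial coefficients and order at most $k$. One of them is non-zero, which gives (b).

Conversely, substituting $D_s=x^{-1}D_x$ in (b) and conjugating by $\e^{\beta x}$ gives an operator of order at most $k$ that annihilates $p_\beta$ away from the origin. Then (a) follows from (A2) of the Appendix.

Finally, the left-hand side of (b) is the Laplace transform of $\sum_iA_i(D)(-w)^im_t$. The Laplace transform is injective on tempered distributions supported in $[0,\infty)$, so (b) and (c) are equivalent.
\end{proof}

\section{Stein operators of least order}

\subsection{A characterisation of the generalized hyperbolic distribution}

Suppose that $V$ has a Stein operator. Let $\mathcal{B}$ be one of least order, and let $r\geq0$ be its order. Let $\ell$ be the least number of non-zero complex roots, counted with multiplicity, of the leading coefficient of a Stein operator for $V$ of any order. Define
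\begin{equation}\label{kstar}
\kappa_*=2r+\ell+d_0(\mathcal{B})+d_\infty(\mathcal{B}),
\end{equation}
and let $\rho(\beta)\geq0$ be the multiplicity of $-\beta^2/2$ as a root of $\chi_{\mathcal{B}}$.

\begin{theorem}\label{order}
If $V$ has no Stein operator, then $\kappa(\beta)=\infty$ for every $\beta$. Otherwise,
\begin{equation}\label{bounds}
\kappa_*-2\rho(\beta)\leq\kappa(\beta)\leq\kappa_*-\min\{1,\rho(\beta)\},\quad\beta\in\mathbb{R}.
\end{equation}
In particular, $\kappa(\beta)=\kappa_*$ if and only if $\chi_{\mathcal{B}}(-\beta^2/2)\neq0$, and this fails for at most $r$ values of $|\beta|$. Moreover, if $|\beta_1|\neq|\beta_2|$, then
\begin{equation}\label{twostar}
\kappa_*\leq\kappa(\beta_1)+\kappa(\beta_2)-1.
\end{equation}
\end{theorem}

\begin{theorem}\label{char}
Let $|\beta_1|\neq|\beta_2|$.

(i) Both $X_{\beta_1}$ and $X_{\beta_2}$ have Stein operators of order at most two if and only if $V$ takes at most two values or has a density of the form (\ref{pgig}). In that case $X_\beta$ has such an operator for every $\beta$.

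(ii) Suppose that $V$ takes more than two values and that $\E V^k<\infty$ for all $k\in\mathbb{Z}$. Then both $X_{\beta_1}$ and $X_{\beta_2}$ have Stein operators of order at most two and degree at most three if and only if $V$ is GIG distributed, so that every $X_\beta$ is GH distributed.
\end{theorem}

The proofs need two lemmas. The first compares the operators of least order and of least degree in an ideal.

\begin{lemma}\label{division}
Let $I$ be a non-zero left ideal of the real or complex Weyl algebra. Among its non-zero elements, let $L$ have least order and let $P$ have least degree. Then, for every non-zero $S\in I$, the polynomial $\lc P$ divides $\lc S$, and $d_\infty(P)\leq d_\infty(S)$. Also, for some constant $C\neq0$,
\[
d_0(P)=d_0(L),\qquad d_\infty(P)=d_\infty(L),\qquad \sigma_P(z)=Cz^{\ord P-\ord L}\sigma_L(z).
\]
\end{lemma}

\begin{proof}
The operator $(\lc L)S-(\lc S)D^{\ord S-\ord L}L$ lies in $I$ and has smaller order than $S$. Similarly, $\chi_P(D)S-\chi_S(D)x^{\deg S-\deg P}P$ lies in $I$ and has smaller degree than $S$. Repeating these steps until we reach zero gives
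\begin{equation}\label{div}
f(x)S=T_1L,\qquad g(D)S=T_2P,
\end{equation}
where $f,g$ are non-zero polynomials and $T_1,T_2$ lie in the Weyl algebra. The operators $f(x)$ and $g(D)$ have $d_0=d_\infty=0$. Also, $\sigma_{f(x)}$ and $\lc g(D)$ are constants, and $\sigma_{g(D)}$ is a monomial. The assertions about $S$ now follow from the second identity in (\ref{div}) and the product rules (A1).

Take $S=P$ in the first identity and $S=L$ in the second. As $d_0$ and $d_\infty$ are additive and non-negative, they agree on $P$ and $L$, and they vanish on $T_1$. Up to constant factors, $\sigma_P=\sigma_{T_1}\sigma_L$ and $z^{\deg g}\sigma_L=\sigma_{T_2}\sigma_P$. Thus $\sigma_{T_1}$ is a monomial. Since $d_0(T_1)=0$, its degree is $\ord T_1=\ord P-\ord L$.
\end{proof}

\begin{lemma}\label{transfer}
The ideal $I_t$ is non-zero if and only if $V$ has a Stein operator. In that case, the least order in $I_t$ is $r$, and the least number of non-zero roots of a leading coefficient in $I_t$ is $\ell$. There is an $L\in I_t$ of order $r$ with
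\begin{equation}\label{Lprop}
d_0(L)=d_\infty(\mathcal{B}),\quad d_\infty(L)=d_0(\mathcal{B}),\quad\sigma_L(z)=\chi_{\mathcal{B}}(z-t),\quad\omega(L)\geq\min\{1,\rho(\beta)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be an operator with coefficients in $\mathbb{R}[v,v^{-1}]$. Rewrite it in the variable $w=1/v$, take the transpose, and conjugate by $w^{1/2}\e^{-t/w}$. This defines a linear bijection $\Phi$ onto the operators with coefficients in $\mathbb{R}[w,w^{-1}]$, given by
\begin{equation}\label{phi}
\Phi(v^iD_v^j)=\big(w^2D+\tfrac32w-t\big)^jw^{-i}.
\end{equation}
By (\ref{mt}), we have $\E[\mathcal{C}f(V)]=0$ for all $f\in C_c^\infty(0,\infty)$ if and only if $\Phi(\mathcal{C})m_t=0$ on $(0,\infty)$. When this holds and $\mathcal{C}\neq0$, (A2) shows that, for large $N$, the operator $\mathcal{C}v^N$ is a Stein operator for $V$ and $w^N\Phi(\mathcal{C})\in I_t$. If $\mathcal{C}$ has order $n$ and leading coefficient $c(v)$, then $\Phi(\mathcal{C})$ has order $n$ and leading coefficient $w^{2n}c(1/w)$. This proves the assertions about existence, $r$ and $\ell$.

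By (A1), the operator (\ref{phi}) has $\deg=2j-i$, $\chi=z^j$, $\omega=i$ and $\sigma=(z-t)^j$. The polynomials $z^j$ are linearly independent, as are the polynomials $(z-t)^j$, so there is no cancellation among the terms of top weight. Therefore
\[
\deg\Phi(\mathcal{B})=\omega(\mathcal{B}),\qquad\omega(\Phi(\mathcal{B}))=\deg\mathcal{B},\qquad\sigma_{\Phi(\mathcal{B})}(z)=\chi_{\mathcal{B}}(z-t).
\]
It follows that $L=w^N\Phi(\mathcal{B})$ satisfies the three equalities in (\ref{Lprop}) for every $N\in\mathbb{Z}$. Choose $N$ so that $L=\sum_{j=0}^rb_j(w)w^jD^j$, where the $b_j$ are polynomials that do not all vanish at $0$. Then $\omega(L)=\max_j(j-\val b_j)\geq0$. If $\omega(L)=0$, then $\sigma_L(0)=b_0(0)\neq0$, and so $\rho(\beta)=0$. This gives the inequality in (\ref{Lprop}).

It remains to check that $L\in I_t$. The distribution $Lm_t$ is supported at the origin. Let $f$ be a test function, let $\varphi\in C_c^\infty(-1,1)$ equal one near $0$, and put $f_\theta(w)=f(w)\varphi(w/\theta)$. Then
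\[
\langle Lm_t,f\rangle=\langle Lm_t,f_\theta\rangle=\int\sum_{j=0}^r(-D)^j\big[w^jb_jf_\theta\big]\,\mathrm{d}m_t.
\]
The integrand is bounded uniformly in $0<\theta<1$ and vanishes outside $[-\theta,\theta]$. As $m_t([-\theta,\theta])\to0$ when $\theta\to0$, we conclude that $Lm_t=0$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{order}.} The first assertion follows from Lemmas \ref{laplace} and \ref{transfer}. Suppose that $V$ has a Stein operator. Take $L$ from Lemma \ref{transfer}, let $P\in I_t$ have least degree, and put $n=\ord P$. By Lemma \ref{division}, $\lc P$ has exactly $\ell$ non-zero roots. Lemma \ref{laplace} therefore gives
\begin{equation}\label{kap}
\kappa(\beta)=\deg P=\val\lc P+\ell+d_\infty(L).
\end{equation}
Since $\lc P$ divides $\lc L$, we have $\val\lc P\leq\val\lc L=2r+d_0(L)-\omega(L)$. Together with (\ref{Lprop}), this is the upper bound in (\ref{bounds}).

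By Lemma \ref{division}, the lowest power of $z$ in $\sigma_P$ is $z^j$, where $j=n-r+\rho(\beta)$. Hence $P$ contains a non-zero multiple of $w^{\varepsilon}D^j$, where $\varepsilon=2j-\omega(P)$. As $P$ has polynomial coefficients, $\varepsilon\geq0$. Substituting $\val\lc P=2n+d_0(L)-\omega(P)$ into (\ref{kap}) yields
\begin{equation}\label{slack}
\kappa(\beta)=\kappa_*-2\rho(\beta)+\varepsilon,
\end{equation}
which gives the lower bound.

To prove (\ref{twostar}), we may assume that $t_1<t_2$, where the subscripts refer to $\beta_1$ and $\beta_2$. We have $\rho_1+\rho_2\leq\deg\chi_{\mathcal{B}}\leq r$, and by (\ref{slack}),
\[
\kappa(\beta_1)+\kappa(\beta_2)-\kappa_*=(\kappa_*-2r)+2(r-\rho_1-\rho_2)+\varepsilon_1+\varepsilon_2.
\]
The four terms on the right are non-negative integers. Suppose that they all vanish. Then $\chi_{\mathcal{B}}$ is proportional to $(z+t_1)^{\rho_1}(z+t_2)^{\rho_2}$. After multiplication by a constant, an operator $P$ of least degree in $I_{t_1}$ therefore satisfies
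\[
\deg P=2\rho_2,\qquad\omega(P)=2j,\qquad\sigma_P(z)=z^j(z+c)^{\rho_2},\qquad c=t_2-t_1>0.
\]
Write $P=\sum p_{ik}D^kw^i$ and $\pi(s,w)=\sum p_{ik}s^kw^i$. Taking Laplace transforms in $Pm_{t_1}=0$ gives
\begin{equation}\label{pos}
\int\pi(s,w)\e^{-sw}\,m_{t_1}(\mathrm{d}w)=0,\quad s>0.
\end{equation}
By (A1), the terms of $\pi$ with $2k-i=2j$ sum to $s^j(sw^2+c)^{\rho_2}$. Every other term has $2k-i\leq2j-1$ and $0\leq i\leq2\rho_2$. For such a term, and all $s\geq1$ and $w>0$,
\[
s^kw^i=s^{k-i/2}(sw^2)^{i/2}\leq Cs^{j-1/2}(sw^2+c)^{\rho_2},
\]
where $C$ does not depend on $s$ or $w$. Thus, when $s$ is large, $\pi(s,w)>0$ for all $w>0$. This contradicts (\ref{pos}), because $m_{t_1}$ is a non-zero positive measure. \hfill$\square$

\vspace{3mm}

\noindent\emph{Proof of Theorem \ref{char}.} (i) We begin with two observations. First, $r=0$ if and only if $V$ takes finitely many values. In this case $\kappa_*=\ell$ is the number of values. Indeed, by (A3) every leading coefficient vanishes at each atom $v_i$, and $\prod_i(v-v_i)$ is a Stein operator. Second, if $\mathcal{B}=c_1D+c_0$ and $V$ has an analytic density $q$ on $(0,\infty)$, then $q'/q=(c_0-c_1')/c_1$. Hence $d_\infty(\mathcal{B})=0$ if and only if $q'/q$ is bounded at infinity, and $d_0(\mathcal{B})=0$ if and only if $q'/q$ has at most a double pole at $0$.

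\emph{Necessity.} By (\ref{twostar}), $\kappa_*\leq3$, and so $r\leq1$. Thus $\rho$ vanishes at one of $\beta_1,\beta_2$, and (\ref{bounds}) gives $\kappa_*\leq2$. If $r=0$, then $V$ takes at most two values. If $r=1$, then $\ell=d_0(\mathcal{B})=d_\infty(\mathcal{B})=0$. Since $\ell=0$, (A3) shows that $V$ has an analytic density $q$ on $(0,\infty)$, which continues along every path in $\mathbb{C}\setminus\{0\}$. Every non-zero pole of the rational function $q'/q$ is therefore a zero of a branch of $q$, so it is simple and has a positive integer residue. The partial fraction expansion is then
\[
\frac{q'(v)}{q(v)}=\frac{Q'(v)}{Q(v)}+\frac{\lambda-1}{v}-\frac a2+\frac b{2v^2},
\]
for a real polynomial $Q$ and real $\lambda,a,b$. This gives (\ref{pgig}), and integrability forces $a,b\geq0$.

\emph{Sufficiency.} If $V$ takes at most two values, then $\kappa_*\leq2$. If $V$ has density (\ref{pgig}), then $r=1$ by (A2), and $d_0(\mathcal{B})=d_\infty(\mathcal{B})=0$ by the second observation. Put $q_0=q/Q$. The operator $(D-q_0'/q_0)^{1+\deg Q}$ annihilates $q$ on $(0,\infty)$, has coefficients in $\mathbb{R}[v,v^{-1}]$, and has leading coefficient one. By (A2), $\ell=0$, and so $\kappa_*=2$. In both cases $\kappa(\beta)\leq2$ for all $\beta$, by (\ref{bounds}).

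(ii) \emph{Necessity.} By part (i) and the moment condition, $V$ has density (\ref{pgig}) with $a,b>0$. Hence $m_t$ has density
\[
\psi(w)=R(w)w^\eta\e^{-bw/2-\gamma/w},\qquad\gamma=t+a/2>0,
\]
where the number $\eta$ and the polynomial $R(w)=w^{\deg Q}Q(1/w)$ do not depend on $t$, and $R(0)\neq0$. We must show that $R$ is constant.

Let $\beta\in\{\beta_1,\beta_2\}$. Applying (\ref{parity}) as in the proof of Lemma \ref{laplace} to an operator of order at most two and degree at most three, we obtain a non-trivial equation $A_2F_t''+A_1F_t'+A_0F_t=0$ with
\[
\deg A_2\leq2,\qquad A_2(0)=0,\qquad\deg A_1\leq2,\qquad\deg A_0\leq1.
\]
The corresponding element $A_2(D)w^2-A_1(D)w+A_0(D)$ of $I_t$ gives
\begin{equation}\label{psi}
(k_1w^2+k_2w)\psi''+(k_3w^2+k_4w+k_5)\psi'+(k_6w+k_7)\psi=0,
\end{equation}
where the constants $k_i$ are not all zero. As $w\to0$,
\[
\frac{\psi'}{\psi}=\frac{\gamma}{w^2}+\frac\eta w+O(1),\qquad\frac{\psi''}{\psi}=\frac{\gamma^2}{w^4}+\frac{2\gamma(\eta-1)}{w^3}+O(w^{-2}).
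\]
Divide (\ref{psi}) by $\psi$. The coefficients of $w^{-3}$, $w^{-2}$ and $w^{-1}$ give, in turn, $k_2=0$, $k_5=-\gamma k_1$ and $k_4=(2-\eta)k_1$. As $w\to\infty$, we have $\psi'/\psi\to-b/2$ and $\psi''/\psi\to b^2/4$, so $k_3=bk_1/2$. It follows that $k_1\neq0$.

Suppose that $R$ has a complex root $w_0$. As $w_0\neq0$, it is an ordinary point of (\ref{psi}), and uniqueness of solutions shows that $R'(w_0)\neq0$. Evaluating (\ref{psi}) at $w_0$, on any branch of $\psi$, gives
\[
w_0^2R''(w_0)+\big(\gamma+(\eta+2)w_0-bw_0^2/2\big)R'(w_0)=0.
\]
This equation determines $\gamma$, so it cannot hold for both $\beta_1$ and $\beta_2$. Hence $R$ is constant.

\emph{Sufficiency.} The operator (\ref{ghop}) of \cite{ggh} has order two and degree three. \hfill$\square$

\subsection{Special cases}

We now evaluate the least order for some particular mixing laws. The last example shows that Theorems \ref{order} and \ref{char} are sharp.

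\vspace{2mm}

\noindent{\bf GIG mixing.} The operator $\mathcal{B}=2v^2D-av^2+2(\lambda+1)v+b$ of \cite{kl} gives $\kappa_*=2$ and $\chi_{\mathcal{B}}(z)=2z-a$. The order of (\ref{ghop}) is therefore minimal. The same calculation covers gamma mixing ($b=0$) and inverse-gamma mixing ($a=0$). The order drops only when $a=\beta=0$, which is the case of Student's $t$-distribution.

\vspace{2mm}

\noindent{\bf Birnbaum--Saunders and Lindley mixing.} These mixtures were proposed as statistical models in \cite{pjr} and \cite{naj}. Both mixing densities have the form (\ref{pgig}) with $Q$ proportional to $v+c$. The first has $\lambda=-1/2$ and $c=\sqrt{b/a}$, and the second has $\lambda=c=1$ and $b=0$. They therefore have second order Stein operators. To find them, put $\nu=\lambda-1/2$, $\gamma=t+a/2$, $y=s+b/2$ and $J_k=\int_0^\infty v^{\nu+k-1}\e^{-y/v-\gamma v}\,\mathrm{d}v$. Then $F_t$ is proportional to $cJ_0+J_1$. The relations $J_k'=-J_{k-1}$ and $\gamma J_{k+1}=(\nu+k)J_k+yJ_{k-1}$ give
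\[
y(y-y_0)F_t''+\big[(1-\nu)(y-y_0)-y\big]F_t'-\gamma(y-y_0+c)F_t=0,\qquad y_0=c(c\gamma+\nu),
\]
and the proof of Lemma \ref{laplace} turns this into a Stein operator. When $y_0=b/2$, the operator can be taken to have cubic coefficients. Thus one value of $\beta$ would not suffice in part (ii) of Theorem \ref{char}.

\vspace{2mm}

\noindent{\bf Beta and Pareto mixing.} The beta distribution on $(0,1)$ and the Pareto distribution on $(1,\infty)$ have Stein operators $v(v-1)D+c_0(v)$ with $\deg c_0\leq1$. Their densities are not analytic at $1$, so $\ell=1$ by (A3). Hence $\kappa_*=3$ and $\chi_{\mathcal{B}}(z)=z$. The symmetric mixture has a Stein operator of order at most two, whereas the least order is three for every $\beta\neq0$.

\vspace{2mm}

\noindent{\bf Weibull mixing.} For the density $kv^{k-1}\e^{-v^k}$ with integer $k\geq2$, we may take $\mathcal{B}=vD+k-kv^k$. Here $\ell=d_0(\mathcal{B})=0$, $d_\infty(\mathcal{B})=k-1$ and $\chi_{\mathcal{B}}$ is constant. The least order is $k+1$ for every $\beta$.

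\vspace{2mm}

\noindent{\bf An extremal mixing law.} Fix $\beta_0\in\mathbb{R}$ and $n\geq1$, and put $t_0=\beta_0^2/2$. Let $h$ be the density of $1+E_1+\cdots+E_n$, where the $E_j$ are independent exponential random variables with distinct rates $\theta_j$. Let $1/V$ have density proportional to $w^{-1/2}\e^{t_0/w}h(w)$. Then $F_{t_0}(s)$ is proportional to $\e^{-s}\prod_j(s+\theta_j)^{-1}$, and so $\kappa(\beta_0)=1$.

On $(1,\infty)$, the function $h$ is a combination of the $\e^{-\theta_jw}$ with non-zero coefficients. These exponentials are linearly independent over the polynomials, so each element of $I_{t_0}$ annihilates all of them. Thus $L=(w-1)\prod_j(D+\theta_j)$ is an element of $I_{t_0}$ of least order. It has $d_0(L)=d_\infty(L)=0$ and $\sigma_L(z)=-z^n$, and $\ell=1$ by (A3). Lemmas \ref{division} and \ref{transfer} give $\kappa_*=2n+1$ and $\rho(\beta_0)=r=n$. Therefore
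\[
\kappa(\beta_0)=1,\qquad\kappa(\beta)=2n+1\quad\text{for }|\beta|\neq|\beta_0|.
\]
Equality holds in (\ref{twostar}) with $\beta_1=\beta_0$, and in the lower bound of (\ref{bounds}). In particular, the order at one value of $|\beta|$ places no bound on the order at the others.

\subsection{Application to sums of generalized hyperbolic random variables}

A sum of independent copies of a GH random variable is again of the form (\ref{mix}), with a convolution of GIG laws as its mixing law. Here it is more convenient to apply Lemma \ref{division} to the moment generating function.

\begin{theorem}\label{sums}
Let $n\geq2$, $\delta>0$ and $\alpha>|\beta|$. The least order of a Stein operator for the sum of $n$ independent $GH(\lambda,\alpha,\beta,\delta,0)$ random variables is
\[
\begin{cases}
2, & \lambda\in\{-\frac12,-\frac32,-\frac52,\ldots\},\\
4, & \lambda\in\{\frac12,\frac32,\frac52,\ldots\},\\
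2n-2\lfloor n/d\rfloor, & \lambda<0\text{ rational, with denominator } d\geq3\text{ in lowest terms},\\
2n, & \text{otherwise.}
\end{cases}
\]
\end{theorem}

The first case contains the normal inverse Gaussian distribution. It is the GH counterpart of the fact that convolutions of Student distributions with odd degrees of freedom are finite mixtures of Student distributions (see \cite{bv}).

We need one more lemma. Its proof uses the classical device of removing apparent singularities by adjoining monomials to the solution space (see \cite{cks}).

\begin{lemma}\label{count}
Let $H\not\equiv0$ be analytic on a disc, and let $I$ be its annihilator in the complex Weyl algebra. Suppose that $I$ contains a non-zero operator with $d_\infty=0$. Let $L\in I$ have least order, and suppose that all finite singular points of $L$ are regular. For $c\in\mathbb{C}$, let $E_c$ be the space of solutions of $L$ on a small slit disc centred at $c$, and let $e_c$ be the codimension in $E_c$ of the solutions that are holomorphic at $c$. Then the least degree in $I$ is $\sum_ce_c$.
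\end{lemma}

\begin{proof}
Let $P\in I$ have least degree. By Lemma \ref{division}, $d_\infty(P)=0$, so it suffices to show that $\lc P$ vanishes to order exactly $e_c$ at each $c$. We may take $c=0$. By (\ref{div}) and analytic continuation, an operator with polynomial coefficients lies in $I$ if and only if it annihilates $E_0$. Applying Perron's theorem (A4) to $P$ gives $e_0\leq\val\lc P$.

For the reverse inequality, let $\mathcal{O}$ be the space of holomorphic germs at $0$. Choose a basis of $E_0\cap\mathcal{O}$ whose members have distinct orders of vanishing, all less than some $N$. Adjoin to $E_0$ those monomials $x^k$, $0\leq k<N$, for which $k$ is not one of these orders. The resulting space $E$ has dimension $N+e_0$, and
\begin{equation}\label{fill}
\mathcal{O}=(E\cap\mathcal{O})+x^N\mathcal{O}.
\end{equation}
It is the solution space of the least common left multiple $S$ of $L$ and the corresponding operators $xD-k$. By Fuchs' criterion (A5), we can normalise $S$ so that
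\[
S=\sum_{j=0}^{N+e_0}b_j(x)x^jD^j,
\]
with polynomials $b_j$ and $b_{N+e_0}(0)\neq0$. This operator preserves $x^N\mathcal{O}$, so (\ref{fill}) gives $S\mathcal{O}\subseteq x^N\mathcal{O}$. Applying $S$ to $1,x,x^2,\ldots$ in turn, we see that all its coefficients are divisible by $x^N$. Thus $x^{-N}S\in I$, and its leading coefficient vanishes to order $e_0$ at $0$. Lemma \ref{division} now gives $\val\lc P\leq e_0$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{sums}.} Let $I_\lambda$ and $K_\lambda$ be the modified Bessel functions, and put
\[
G(y)=y^{-\lambda/2}K_\lambda(\delta\sqrt y),\qquad y=\alpha^2-\zeta^2,\qquad g(\zeta)=G(y),\qquad H=g^n.
\]
The moment generating function $M(\tau)$ of the sum is proportional to $H(\beta+\tau)$ (see \cite{ggh}, Section 2). By the injectivity of the Fourier transform, $\sum c_{ij}x^iD^j$ satisfies (\ref{stein}) for the sum if and only if $\sum c_{ij}\tau^jM^{(i)}(\tau)=0$. We must therefore find the least degree of an operator that annihilates $H$. Complex coefficients may be allowed, as we can take real and imaginary parts.

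Bessel's equation gives $yG''+(\lambda+1)G'-\delta^2G/4=0$, and so
\begin{equation}\label{geq}
g''=\bigg(\frac1\zeta+\frac{2(\lambda+1)\zeta}{\alpha^2-\zeta^2}\bigg)g'+\frac{\delta^2\zeta^2}{\alpha^2-\zeta^2}\,g.
\end{equation}
The rational functions that are bounded at infinity form a Noetherian ring. By (\ref{geq}), the module over this ring generated by $g^{n-k}(g')^k$, $0\leq k\leq n$, is closed under differentiation. Hence some derivative of $H$ is a combination of lower derivatives with coefficients in the ring. Clearing denominators gives an annihilator of $H$ with $d_\infty=0$.

Next we identify the solutions of an annihilator $L$ of least order. Suppose that $\lambda\notin\frac12+\mathbb{Z}$. By (\ref{geq}) and induction, $H^{(k)}/H$ is a polynomial in $g'/g$ over $\mathbb{C}(\zeta)$ of degree at most $k$, in which the coefficient of $(g'/g)^k$ is $n(n-1)\cdots(n-k+1)$. By (A6), $g'/g$ is transcendental over $\mathbb{C}(\zeta)$. Thus $H,\ldots,H^{(n)}$ are linearly independent over $\mathbb{C}(\zeta)$, and $H^{(n+1)}$ depends on them. This dependence uses only (\ref{geq}), so it holds for the $n$-th power of every solution of (\ref{geq}). Hence $L$ has order $n+1$, and its solutions are the forms of degree $n$ in two independent solutions of (\ref{geq}).

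If $\lambda\in\frac12+\mathbb{Z}$, then $G$ is $\e^{-\delta\sqrt y}$ times a rational function of $\sqrt y$. All derivatives of $H$ then lie in the two-dimensional $\mathbb{C}(\zeta)$-space $\mathbb{C}(\zeta,\sqrt y)H$. The solutions of $L$ are therefore spanned by the two branches of $H$ given by the two signs of $\sqrt y$, which are linearly independent.

In both cases, all solutions of $L$ are holomorphic at every $c\neq\pm\alpha$ and have moderate growth at $\pm\alpha$. As $y$ is a local coordinate at each of $\pm\alpha$, Lemma \ref{count} shows that the least order is $2e$, where $e$ is the codimension of the solutions that are holomorphic at $y=0$.

Suppose that $\lambda\in\mathbb{Z}$. Then $G_1=y^{-\lambda/2}I_\lambda(\delta\sqrt y)$ is entire. Because of the logarithmic term in $K_\lambda$, the ratio $\xi=G/G_1$ changes by a non-zero additive constant on a circuit of $y=0$. The solutions of $L$ are $G_1^n\sum_{k=0}^nc_k\xi^k$, and only the multiples of $G_1^n$ are single-valued. Hence $e=n$.

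Suppose that $\lambda\notin\mathbb{Z}$. The formula $K_\lambda=\pi(I_{-\lambda}-I_\lambda)/(2\sin\pi\lambda)$ writes $G$ as a sum $G_1+y^{-\lambda}G_2$ of two solutions, where $G_1$ and $G_2$ are entire and do not vanish at $0$. Put $\xi=y^{-\lambda}G_2/G_1$. Then $G_1^n\sum_{k=0}^nc_k\xi^k$ is holomorphic at $0$ if and only if
\begin{equation}\label{crit}
c_k=0\quad\text{whenever}\quad-k\lambda\notin\{0,1,2,\ldots\}.
\end{equation}
Indeed, the other terms are holomorphic, and a non-zero combination of the terms in (\ref{crit}) is asymptotic to a non-zero multiple of one of their powers $y^{-k\lambda}$.

If $\lambda\notin\frac12\mathbb{Z}$, all choices of the $c_k$ give solutions of $L$. Thus $e=n-\lfloor n/d\rfloor$ when $\lambda$ is a negative rational number with denominator $d$, and $e=n$ otherwise. If $\lambda\in\frac12+\mathbb{Z}$, the solutions are spanned by $G_1^n[(1+\xi)^n\pm(1-\xi)^n]$. For $\lambda<0$, condition (\ref{crit}) retains just the combination that is even in $\xi$, so $e=1$. For $\lambda>0$, it forces $c_1=c_2=0$, and as $n\geq2$ we obtain $e=2$. \hfill$\square$

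\appendix

\section{Elementary properties of differential operators}

We record the standard facts used above. Operators are non-zero and have coefficients that are polynomials in $x$ and $x^{-1}$, unless stated otherwise.

\vspace{2mm}

\noindent(A1) Under composition, $\ord$, $\deg$, $\omega$, $d_0$ and $d_\infty$ are additive, and $\lc$, $\chi$ and $\sigma$ are multiplicative. Moreover, $\deg$, $\omega$, $\chi$ and $\sigma$ can be read off equally well from an expansion in the monomials $D^jx^i$. These statements hold because the commutator $Dx^i-x^iD=ix^{i-1}$ has strictly smaller order, degree and $\omega$ than $x^iD$, so that terms of top weight multiply as if $x$ and $D$ commuted.

\vspace{2mm}

\noindent(A2) If $P$ annihilates a distribution $m$ on $\mathbb{R}$ away from the origin, then, for large $N$, the operator $x^NP$ has polynomial coefficients and annihilates $m$ on all of $\mathbb{R}$. This is because a distribution supported at $0$ is killed by a power of $x$.

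\vspace{2mm}

\noindent(A3) Let $P$ have polynomial coefficients. On an open interval where $\lc P$ has no zero, every distribution annihilated by $P$ is an analytic function. It continues analytically along every complex path that avoids the zeros of $\lc P$.

\vspace{2mm}

\noindent(A4) (Perron \cite{perron}.) If an operator of order $n$ has coefficients holomorphic at $0$, and its leading coefficient vanishes there to order $k$, then it has at least $n-k$ linearly independent solutions that are holomorphic at $0$.

\vspace{2mm}

\noindent(A5) (Fuchs; see \cite{ince}, Chapter XV.) Let $P=\sum_{j=0}^nb_j(x)x^jD^j$ have rational coefficients. The origin is an ordinary or regular singular point, meaning that all solutions grow at most like a power of $1/|x|$ in sectors at $0$, if and only if every $b_j/b_n$ is holomorphic at $0$.

\vspace{2mm}

\noindent(A6) (Kolchin \cite{kolchin}.) If $\lambda\notin\frac12+\mathbb{Z}$, the differential Galois group of Bessel's equation of index $\lambda$ over $\mathbb{C}(x)$ is $SL_2(\mathbb{C})$. This group is connected and fixes no line of solutions, so $K_\lambda'/K_\lambda$ is transcendental over $\mathbb{C}(x)$.

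\end{document}
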